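\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cH}{\mathbf{H}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Zero-sum Game Representation\\ for Polynomial Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In replicator dynamics, the strategy frequencies $x$ grow at per-capita rates $g(x)$ that satisfy $x^\top g(x)=0$ on the simplex. Yin, Chen and Sinopoli proved that if such a $g$ is a polynomial of degree $d+1$, then $g(x)=A(x)x$ on the hyperplane containing the simplex, for some skew-symmetric polynomial matrix $A$ of degree at most $d$. We give a self-contained proof of this theorem, including the degree bound, in a few lines. It combines two classical tools, homogenization and Euler's identity, and gives the payoff matrix in closed form: $A=(J-J^\top)/(d+2)$, where $J$ is the Jacobian of the homogenization of $g$.
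\end{abstract}

\noindent\textbf{Keywords:} Replicator Dynamics; Zero-sum Games; Homogeneous Polynomials

\section{Introduction}

Replicator dynamics~\cite{TJ,HS} model selection among $n$ strategies in a large population. The state is the vector $x$ of strategy frequencies, a point of the standard simplex $\Delta^{n-1}$. Given a payoff matrix $H(x)$, possibly state-dependent, and the payoff vector $p(x):=H(x)x$, the state obeys
\begin{equation}\label{eq:replicator}
\dot x=\diag(x)\,g(x),\qquad g(x):=p(x)-\bigl(x^\top p(x)\bigr)\bfo .
\end{equation}
Whatever the payoffs, $x^\top g(x)=0$ on $\Delta^{n-1}$. The game is \emph{zero-sum} if $H(x)$ is skew-symmetric. In that case the average payoff $x^\top p(x)$ vanishes and $g(x)=H(x)x$.

Yin, Chen and Sinopoli~\cite{YCS} showed that every polynomial map $g$ of degree $d+1\geq 1$ with $x^\top g(x)=0$ on $\Delta^{n-1}$ arises from a zero-sum game whose payoff matrix is a polynomial of degree at most $d$. The purpose of this paper is to simplify the proof. The observation we start from is that only the values of $g$ on the hyperplane $\bfo^\top x=1$ matter, so $g$ may be taken to be homogeneous. Once it is, a constant multiple of the skew-symmetric part of its Jacobian is the desired payoff matrix.

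\paragraph{Literature review.}
The only earlier proof of the theorem that we know of is the original one~\cite{YCS}, which goes through two propositions and seven lemmas. It first treats maps with $x^\top g(x)=0$ on all of $\R^n$, by exhibiting a spanning set for them and eliminating one coordinate at a time. It then reduces the general case to this one by dividing $x^\top g(x)$ by $1-\bfo^\top x$, writing the quotient as a quadratic form with polynomial coefficients, and building a second skew-symmetric matrix from that form.

The case where $x^\top g(x)$ vanishes on all of $\R^n$ is well known in other fields. It expresses the exactness, in degree one, of the Koszul complex of $x_1,\ldots,x_n$~\cite[Chapter~17]{Eis}. Jana and Sarkar~\cite[Lemma~3.1]{JS} prove it by induction in their study of polynomial vector fields on spheres, and Gkimisis et al.~\cite{GDGB} treat quadratic maps in the context of energy-preserving models.

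Neither of our two tools is new. Identity~\eqref{eq:key} below is the matrix form of the classical relation $\iota_R\,\mathrm{d}\omega=(d+2)\,\omega$, where $R$ is the radial vector field and $\omega$ is a $1$-form with $\iota_R\omega=0$ and homogeneous coefficients of degree $d+1$. It is standard in the theory of Pfaff equations~\cite{Jou}, and is a case of the homotopy formula for the Koszul complex~\cite[Section~3]{AFW}. We derive it directly. Homogenization is equally standard. In~\cite{YCS}, the constant term of $g$ is already multiplied by $\bfo^\top x$, and the proof of~\cite[Theorem~1.1]{JS} multiplies lower-order terms by powers of $x^\top x$ on the sphere. Our contribution is to show that these two tools together replace the entire argument of~\cite{YCS}.

Section~\ref{sec:main} works out an example and states the theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion} concludes.

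\paragraph{Notation.}
We write $\bfo\in\R^n$ for the all-ones vector, and set
\[
\cH:=\{x\in\R^n\mid \bfo^\top x=1\},\qquad
\Delta^{n-1}:=\{x\in\cH\mid x_i\geq 0\mbox{ for all }i\}.
\]
A polynomial vector or matrix has degree at most $m$ (respectively, is homogeneous of degree $m$) if all of its entries have this property. The zero polynomial is homogeneous of every degree. The homogeneous part of degree $m$ of a polynomial map $g$ is denoted by $g_{(m)}$. The Jacobian of a map $G:\R^n\to\R^n$ is the matrix $J$ with entries $J_{ij}:=\partial G_i/\partial x_j$.

\section{Motivating Example and Main Result}\label{sec:main}

\subsection{Motivating Example}

We first carry out the construction on the map considered in~\cite[Example~2]{YCS}.

\begin{example}\label{ex:1}
Let $n=3$, $d=1$, and
\[
g(x)=\bigl(-x_1^2+x_1x_2+x_1,\ -2x_1^2,\ -x_1^2\bigr)^\top .
\]
Here $x^\top g(x)=x_1^2(1-\bfo^\top x)$ vanishes on $\cH$, but not on $\R^3$. The only term of $g$ that is not quadratic is $x_1$. Replacing it with $x_1(x_1+x_2+x_3)$ changes nothing on $\cH$, and produces the following homogeneous map and Jacobian:
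\[
G(x)=\begin{bmatrix}2x_1x_2+x_1x_3\\ -2x_1^2\\ -x_1^2\end{bmatrix},
\qquad
J(x)=\begin{bmatrix}2x_2+x_3&2x_1&x_1\\ -4x_1&0&0\\ -2x_1&0&0\end{bmatrix}.
\]
Now $x^\top G(x)$ vanishes on all of $\R^3$. Moreover, the skew-symmetric matrix
\[
A(x):=\frac{J(x)-J(x)^\top}{3}
=\begin{bmatrix}0&2x_1&x_1\\ -2x_1&0&0\\ -x_1&0&0\end{bmatrix}
\]
satisfies $A(x)x=G(x)$, and hence $A(x)x=g(x)$ on $\cH$.
\end{example}

\subsection{Main Result}

The same construction works in every dimension and degree. The following is~\cite[Theorem~1]{YCS}, supplemented with a formula for the payoff matrix.

\begin{theorem}\label{thm:main}
Fix $d\geq 0$, and let $g:\R^n\to\R^n$ be a polynomial map of degree at most $d+1$ with $x^\top g(x)=0$ for all $x\in\Delta^{n-1}$. Then there is a skew-symmetric polynomial matrix $A(x)$ of degree at most $d$ such that $g(x)=A(x)x$ for all $x\in\cH$. One may take
\begin{equation}\label{eq:A}
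A(x):=\frac{J(x)-J(x)^\top}{d+2},
\end{equation}
where $J$ is the Jacobian of
\begin{equation}\label{eq:G}
G(x):=\sum_{m=0}^{d+1}(\bfo^\top x)^{d+1-m}\,g_{(m)}(x).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:degree}
The substance of the theorem is the degree bound. Without it, one could use $B(x):=g(x)\bfo^\top-\bfo\, g(x)^\top$, since
\[
B(x)x=(\bfo^\top x)\,g(x)-\bigl(x^\top g(x)\bigr)\bfo=g(x),\quad\mbox{for all }x\in\Delta^{n-1}.
\]
Matrices of this form are familiar from the skew-gradient representation of systems with a first integral~\cite{MQR}, and they also appear in~\cite{YCS}. However, $B$ has degree $d+1$ in general.
\end{remark}

\noindent\textit{Sketch of the proof:}
The vector $G(x)$ can be recovered from its Jacobian in two ways. Homogeneity gives $J(x)x=(d+1)G(x)$, and orthogonality to $x$ gives $J(x)^\top x=-G(x)$. The theorem follows by subtracting one equation from the other.

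\section{Proof of the Main Result}\label{sec:proof}

We treat homogeneous maps in Subsection~\ref{ssec:special} and deduce the theorem in Subsection~\ref{ssec:general}. Apart from the product and chain rules, we use only the fact that a polynomial vanishing on a nonempty open subset of $\R^n$ is zero.

\subsection{Proof for the Special Case: Homogeneous Maps}\label{ssec:special}

\begin{proposition}\label{prop:homogeneous}
Let $G:\R^n\to\R^n$ be a homogeneous polynomial map of degree $d+1$, with Jacobian $J$. If $x^\top G(x)=0$ for all $x\in\Delta^{n-1}$, then
\begin{equation}\label{eq:key}
\bigl(J(x)-J(x)^\top\bigr)x=(d+2)\,G(x),\quad\mbox{for all }x\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
The polynomial $x^\top G(x)$ is homogeneous and vanishes on $\Delta^{n-1}$. By scaling, it vanishes on the open positive orthant, so it is identically zero. Differentiating it with respect to $x_j$ gives $G_j(x)+\sum_i x_iJ_{ij}(x)=0$ for every $j$, that is,
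\begin{equation}\label{eq:orth}
J(x)^\top x=-G(x).
\end{equation}
Differentiating $G(tx)=t^{d+1}G(x)$ with respect to $t$ at $t=1$ gives Euler's identity
\begin{equation}\label{eq:euler}
J(x)\,x=(d+1)\,G(x).
\end{equation}
Subtracting~\eqref{eq:orth} from~\eqref{eq:euler} yields~\eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:general}

The map $G$ in~\eqref{eq:G} is homogeneous of degree $d+1$, and it equals $g$ on $\cH$ because $\bfo^\top x=1$ there. In particular, $x^\top G(x)=0$ on $\Delta^{n-1}$. The matrix $A$ in~\eqref{eq:A} is skew-symmetric, and has degree at most $d$ because its entries are linear combinations of first derivatives of $G$. By Proposition~\ref{prop:homogeneous}, $A(x)x=G(x)=g(x)$ for all $x\in\cH$. \qed

\section{Conclusion and Outlook}\label{sec:conclusion}

We have proved the representation theorem of Yin, Chen and Sinopoli, with its degree bound, by homogenizing $g$ and differentiating two identities. Formula~\eqref{eq:G} takes the place of their reduction technique, and formula~\eqref{eq:A} takes the place of their spanning set and elimination procedure. In particular, the payoff matrix is obtained without solving a linear system, and for fixed $d$ it depends linearly on $g$.

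The concluding section of~\cite{YCS} asks about continuous payoff vectors $p$ and about convergence under polynomial approximation. If no degree bound is required, the matrix $B$ of Remark~\ref{rem:degree} handles both. The computation there does not use that $g$ is a polynomial, and for $g$ as in~\eqref{eq:replicator} the entries are $B_{ij}=p_i-p_j$. Thus $B$ is continuous when $p$ is, and converges uniformly on $\Delta^{n-1}$ when $p$ does. We make no such claim for the matrix~\eqref{eq:A}, which involves derivatives. Its behavior under approximation as $d\to\infty$ is a natural question for further study.

\end{document}
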